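# A short proof of ergodicity for adaptive Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łatuszyński, Roberts and Rosenthal proved that an adaptive random scan Gibbs sampler is ergodic if its selection probabilities stay bounded below, their increments vanish, and one nonadaptive version is uniformly ergodic. We derive this theorem, including its uniformity in the starting values, from two elementary inequalities, without small sets or couplings. The same inequalities give a convergence rate and the Metropolis-within-Gibbs versions of the theorem. We also give a short proof that the accompanying counter-example can be made transient with probability one.

## 1. Introduction

Markov chain Monte Carlo (MCMC) explores a distribution $\pi$ by running a chain that leaves $\pi$ invariant. The random scan Gibbs sampler does so by resampling one randomly chosen coordinate at a time. Its efficiency depends on the probabilities with which the coordinates are chosen, and good values are seldom known beforehand. It is therefore attractive to learn them during the run; see [4] for a practical scheme. The resulting process is generally not Markov, and its convergence needs a separate proof.

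Łatuszyński, Roberts and Rosenthal [8] showed that such samplers can fail, and gave conditions under which they do not. Our subject is their central positive result, Theorem 4.2 of [8]. Its proof there has three stages. Small set theory turns uniform ergodicity into a minorization. The minorization is transferred to all selection probabilities and turned back into a convergence bound. Finally, the coupling theorem of Roberts and Rosenthal [12] handles the adaptation, and its proof is inspected to obtain uniformity in the starting values.

Coupling with a chain whose adaptation has been stopped is still the usual route; see, for example, [3, 5]. The closest coupling-free arguments we know are those of Andrieu and Thoms [2] and of Fort, Moulines and Priouret [6, Theorem 2.1]. They freeze the parameter at the start of a time window and sum the resulting errors across the window. The martingale method of [1], presented accessibly in [7], addresses ergodic averages.

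The proof given here needs neither a minorization nor a window. Let $D_j(n)$ be the distance from $\pi$ after $n$ adaptive steps followed by $j$ steps without adaptation. A single conditional expectation gives
$$D_j(n)\le D_{j+1}(n-1)+o(1)\qquad(n\to\infty).$$
So $\limsup_n D_j(n)$ is nondecreasing in $j$. It also tends to zero as $j\to\infty$, by an expansion of one power of the Gibbs kernel. Hence it vanishes at $j=0$, which is the theorem. The complete argument consists of Lemmas 4.3 and 4.4 and the paragraph after them.

Several ingredients have precedents. Our recursion, once unrolled, is a telescoping sum related to those of [2, 6]. Lemma 4.3 is an operator norm form of the mixture arguments in Lemma 4.4 and Proposition 4.8 of [8]. The norm and the identity (2.4) are standard; see [1] and [7, Lemma 8]. Imitating a Gibbs update by repeated Metropolis updates is an idea of [11].

Section 2 fixes the notation, and Section 3 recalls the counter-example of [8]. Section 4 proves the main theorem, followed by its Metropolis-within-Gibbs extensions (Theorems 4.10, 4.16 and 4.19 of [8]). Section 5 proves transience of the counter-example. We do not reprove the nonuniform Theorems 5.5 and 5.9 of [8].

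## 2. Preliminaries

Let $\pi$ be a probability measure on $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$, and let $x_{-i}$ denote $x$ with its $i$th coordinate removed. The Gibbs kernel $P_i$ keeps $x_{-i}$ and redraws $x_i$ from $\pi(\cdot\mid x_{-i})$. For a probability vector $\alpha$, the random scan sampler $\mathtt{RSG}(\alpha)$ has kernel $P_\alpha=\sum_i\alpha_iP_i$. Fix $0<\varepsilon\le 1/d$ and put
$$\mathcal Y=\Big\{\alpha\in[\varepsilon,1]^d:\ \sum_i\alpha_i=1\Big\},\qquad |\alpha-\alpha'|=\sum_i|\alpha_i-\alpha_i'|.$$

**Algorithm 2.1** ($\mathtt{AdapRSG}$). At time $n\ge1$:

1. Compute $\alpha_n\in\mathcal Y$ from the history up to time $n-1$.
2. Draw $X_n$ from $P_{\alpha_n}(X_{n-1},\cdot)$.

In the Metropolis-within-Gibbs version, $x_i$ is moved by a Metropolis–Hastings kernel $H_{x_{-i},\gamma_i}$ on $\mathcal X_i$. This kernel leaves $\pi(\cdot\mid x_{-i})$ invariant and has a proposal parameter $\gamma_i\in\Gamma_i$. We write $H_{i,\gamma_i}$ for the corresponding kernel on $\mathcal X$, and set $P_{\alpha,\gamma}=\sum_i\alpha_iH_{i,\gamma_i}$.

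**Algorithm 2.2** ($\mathtt{AdapRSadapMwG}$). At time $n\ge1$:

1. Compute $\alpha_n\in\mathcal Y$ and $\gamma_n\in\Gamma_1\times\cdots\times\Gamma_d$ from the history up to time $n-1$.
2. Draw $X_n$ from $P_{\alpha_n,\gamma_n}(X_{n-1},\cdot)$.

When $\gamma_n$ is held fixed, this algorithm is called $\mathtt{AdapRSMwG}$.

Both algorithms have the following form. There are $\pi$-invariant kernels $K_\theta(x,\cdot)$, jointly measurable in $(\theta,x)$, and random parameters $\theta_n$ such that
$$\mathbb P(X_n\in A\mid X_0,\dots,X_{n-1},\theta_0,\dots,\theta_n)=K_{\theta_n}(X_{n-1},A).\tag{2.1}$$
For given starting values we write
$$T(x_0,\theta_0,n)=\|\mathbb P(X_n\in\cdot)-\pi\|_{\rm TV}=\sup_A|\mathbb P(X_n\in A)-\pi(A)|.\tag{2.2}$$

Let $B_0$ be the space of bounded measurable functions $f$ with $\pi(f)=0$, under the supremum norm, and let $\|\cdot\|$ be the operator norm on $B_0$. A $\pi$-invariant kernel maps $B_0$ into itself and has norm at most $1$. Any two such kernels satisfy
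$$\sup_x\|K(x,\cdot)-K'(x,\cdot)\|_{\rm TV}\le\|K-K'\|\le2\sup_x\|K(x,\cdot)-K'(x,\cdot)\|_{\rm TV},\tag{2.3}$$
where the first inequality comes from $f=1_A-\pi(A)$.

A kernel $K$ is *uniformly ergodic* if $\sup_x\|K^j(x,\cdot)-\pi\|_{\rm TV}$ tends to zero geometrically. Taking $K'(x,\cdot)=\pi$ in (2.3) shows that then $\|K^j\|\to0$. Finally,
$$K^k-K'^k=\sum_{l=0}^{k-1}K^l(K-K')K'^{\,k-1-l},\qquad\text{so}\qquad\|K^k-K'^k\|\le k\|K-K'\|.\tag{2.4}$$

## 3. A counter-example

The following example was introduced in [8] to refute Theorem 2.1 of [9]. It shows that uniform ergodicity in the main theorem cannot be weakened to ergodicity.

**Example 3.1.** Let $\mathcal X$ consist of the pairs $(j,j)$ and $(j+1,j)$ with $j\ge1$, and let $\pi(i,j)\propto j^{-2}$. Given a nondecreasing sequence $8<a_n\to\infty$, run $\mathtt{AdapRSG}$ with
$$\alpha_n=\begin{cases}\big(\tfrac12+\tfrac4{a_n},\ \tfrac12-\tfrac4{a_n}\big)&\text{if }X_{n-1,1}=X_{n-1,2},\\[3pt]\big(\tfrac12-\tfrac4{a_n},\ \tfrac12+\tfrac4{a_n}\big)&\text{otherwise.}\end{cases}$$

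Here $\alpha_n\to(\frac12,\frac12)$. The limiting sampler is irreducible and aperiodic with invariant law $\pi$, so it is ergodic. The adaptive sampler need not be.

**Proposition 3.2.** *The sequence $(a_n)$ can be chosen so that, from $X_0=(1,1)$, we have $\mathbb P(X_{n,1}\to\infty)=1$. In particular, the total variation distance between the law of $X_n$ and $\pi$ tends to $1$.*

**Remark 3.3.** Proposition 3.2 of [8] obtains a positive probability for an explicit sequence, and Remark 3.3 there suggests that the probability is one. Our sequence is constructed inductively, and we make no claim about the explicit one. The proof is in Section 5.

## 4. Ergodicity: the uniform case

### 4.1. Adaptive random scan Gibbs samplers

**Theorem 4.1** (Theorem 4.2 of [8]). *Run $\mathtt{AdapRSG}$ with $\alpha_n\in\mathcal Y$ for all $n$. Suppose that:*

(a) *for the given starting values $(x_0,\alpha_0)$, $|\alpha_n-\alpha_{n-1}|\to0$ in probability;*

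(b) *$\mathtt{RSG}(\beta)$ is uniformly ergodic for some $\beta\in\mathcal Y$.*

*Then $T(x_0,\alpha_0,n)\to0$. If in addition*

(a′) *$\sup_{x_0,\alpha_0}\mathbb P(|\alpha_n-\alpha_{n-1}|>\eta)\to0$ for every $\eta>0$,*

*then $\sup_{x_0,\alpha_0}T(x_0,\alpha_0,n)\to0$.*

**Remark 4.2.** In [8], condition (a′) is written as $\sup_{x_0,\alpha_0}|\alpha_n-\alpha_{n-1}|\to0$ in probability. That condition implies ours.

The first lemma concerns fixed selection probabilities, and the second concerns adaptation.

**Lemma 4.3.** *Let $K_1,\dots,K_d$ be $\pi$-invariant kernels, and put $K_\alpha=\sum_i\alpha_iK_i$. Suppose that some convex combination $W$ of the products $K_{i_1}\cdots K_{i_m}$ of length $m$ has $\|W\|\le\frac12$. Then*
$$\|K_\alpha^j\|\le(1-\varepsilon^m/2)^{\lfloor j/m\rfloor}\qquad\text{for all }\alpha\in\mathcal Y,\ j\ge0.$$

*Proof.* Each product has coefficient at least $\varepsilon^m$ in the expansion of $K_\alpha^m$, and at most $1$ in $W$. So $K_\alpha^m-\varepsilon^mW$ is a combination of products whose coefficients are nonnegative and sum to $1-\varepsilon^m$. Products have norm at most $1$, so $\|K_\alpha^m\|\le\varepsilon^m/2+(1-\varepsilon^m)$. Submultiplicativity of the norm gives the claim. ∎

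**Lemma 4.4.** *Consider a process satisfying (2.1), a set $S$ of starting values, and random variables $\Delta_n\ge\|K_{\theta_n}-K_{\theta_{n-1}}\|$. Suppose that*
$$r_j:=\sup_\theta\|K_\theta^j\|\to0\qquad\text{and}\qquad\delta_n:=\sup_S\mathbb E\Delta_n\to0.$$
*Then $\sup_ST(x_0,\theta_0,n)\to0$.*

*Proof.* Define
$$D_j(n)=\sup\big|\mathbb E\,(K_{\theta_n}^jf)(X_n)\big|,$$
where the supremum is over starting values in $S$ and over $f$ in the unit ball of $B_0$. Then $\sup_ST(x_0,\theta_0,n)\le D_0(n)$ and $D_j(n)\le r_j$. By (2.1),
$$\mathbb E\,(K_{\theta_n}^jf)(X_n)=\mathbb E\,(K_{\theta_n}^{j+1}f)(X_{n-1}).$$
By (2.4), replacing $\theta_n$ with $\theta_{n-1}$ on the right changes its value by at most $(j+1)\delta_n$. Thus
$$D_j(n)\le D_{j+1}(n-1)+(j+1)\delta_n.\tag{4.1}$$
Taking upper limits in $n$ gives, for every $j$,
$$\limsup_nD_0(n)\le\limsup_nD_1(n)\le\cdots\le\limsup_nD_j(n)\le r_j,$$
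and $r_j\to0$. ∎

*Proof of Theorem 4.1.* By (b), choose $m$ with $\|P_\beta^m\|\le\frac12$. Lemma 4.3 with $W=P_\beta^m$ gives $\sup_{\alpha\in\mathcal Y}\|P_\alpha^j\|\to0$. Since $\|P_i\|\le1$, we may take $\Delta_n=|\alpha_n-\alpha_{n-1}|$. This is at most $2$, so (a) gives $\mathbb E\Delta_n\to0$, and (a′) gives the same uniformly in the starting values. Apply Lemma 4.4, with $S$ a single point in the first case and $S=\mathcal X\times\mathcal Y$ in the second. ∎

The recursion also gives a rate.

**Corollary 4.5.** *Assume (b), choose $m$ as above, and put $\lambda=(1-\varepsilon^m/2)^{1/m}$. For any adaptation rule with values in $\mathcal Y$,*
$$T(x_0,\alpha_0,n)\le2\lambda^n+4\sum_{j=0}^{n-1}(j+1)\lambda^j\,\mathbb E|\alpha_{n-j}-\alpha_{n-j-1}|.$$
*In particular, if $\mathbb E|\alpha_n-\alpha_{n-1}|=O(n^{-\kappa})$ for some $\kappa>0$, then $T(x_0,\alpha_0,n)=O(n^{-\kappa})$.*

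*Proof.* Lemma 4.3 gives $r_j\le2\lambda^j$. Inserting this into the identity in (2.4) improves the factor $j+1$ in (4.1) to $4(j+1)\lambda^j$. Iterate from $D_0(n)$ down to $D_n(0)\le2\lambda^n$. For the last claim, split the sum at $j=n/2$. ∎

**Remark 4.6.**

(1) Condition (b) may be replaced by uniform ergodicity of the systematic scan sampler, as in Proposition 4.8 of [8]. Take for $W$ a high power of $P_1\cdots P_d$.

(2) The proof used only the $\pi$-invariance of the $P_i$. Applied to fixed Metropolis updates, it is a proof of Theorem 4.16 of [8].

(3) The numbers $r_j$ enter Lemma 4.4 only as bounds on $D_j(n)$. Suppose instead that $S$ is a single point and that for each $\eta>0$ there is a $j$ with
$$\mathbb P\big(\|K_{\theta_n}^j(X_n,\cdot)-\pi\|_{\rm TV}>\eta\big)\le\eta\qquad\text{for all }n.$$
This is the containment condition. It gives $D_j(n)\le4\eta$, so the same argument proves Theorem 2 of [12].

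### 4.2. Adaptive random scan adaptive Metropolis-within-Gibbs

We keep the hypothesis that [8] places on the coordinate updates.

**Assumption 4.7.** For each $i$ there are $s_i\in(0,1)$ and $m_i\ge1$ with the following property. For all $x_{-i}$ and $\gamma_i$, some probability measure $\nu_{x_{-i},\gamma_i}$ satisfies
$$H_{x_{-i},\gamma_i}^{m_i}(x_i,\cdot)\ge s_i\,\nu_{x_{-i},\gamma_i}(\cdot)\qquad\text{for all }x_i.$$

**Theorem 4.8** (Theorems 4.10 and 4.19 of [8]). *Run $\mathtt{AdapRSadapMwG}$ with $\alpha_n\in\mathcal Y$ for all $n$. Suppose that (a) and (b) of Theorem 4.1 hold, and that:*

(c) *Assumption 4.7 holds;*

(d) *the random variables*
$$G_n=\max_i\sup_x\|H_{x_{-i},\gamma_{n,i}}(x_i,\cdot)-H_{x_{-i},\gamma_{n-1,i}}(x_i,\cdot)\|_{\rm TV}$$
*tend to zero in probability.*

*Then $T(x_0,\alpha_0,\gamma_0,n)\to0$. If (a) and (d) hold uniformly over a set of starting values, so does the conclusion. For $\mathtt{AdapRSMwG}$, condition (d) is automatic.*

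*Proof.* We first compare $L$ repeated updates of coordinate $i$ with one Gibbs update. Fix $x_{-i}$ and $\gamma_i$, and abbreviate $H=H_{x_{-i},\gamma_i}$ and $\nu=\nu_{x_{-i},\gamma_i}$. For a bounded function $g$ on $\mathcal X_i$, write $\operatorname{osc}g=\sup g-\inf g$.

Each $H^{m_i}(x_i,\cdot)-s_i\nu$ is a nonnegative measure of mass $1-s_i$. Hence $\operatorname{osc}(H^{m_i}g)\le(1-s_i)\operatorname{osc}g$, and also $\operatorname{osc}(Hg)\le\operatorname{osc}g$. By invariance, $H^Lg$ has the same mean as $g$ under $\pi(\cdot\mid x_{-i})$, so it differs from that mean by at most $\operatorname{osc}(H^Lg)$. Applying this to $g=f(\cdot,x_{-i})$ gives
$$\|H_{i,\gamma_i}^L-P_i\|\le2(1-s_i)^{\lfloor L/m_i\rfloor}.\tag{4.2}$$

Choose $m$ with $\|P_\beta^m\|\le\frac14$. Then choose $L$ so that the right side of (4.2) is at most $1/(4m)$ for every $i$. By (2.4), the kernel
$$W=\Big(\sum_i\beta_iH_{i,\gamma_i}^L\Big)^m$$
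satisfies $\|W-P_\beta^m\|\le\frac14$, so $\|W\|\le\frac12$. It is a convex combination of products of the $H_{i,\gamma_i}$ of length $Lm$, and $Lm$ does not depend on $\gamma$. Lemma 4.3 therefore gives $\sup_{\alpha,\gamma}\|P_{\alpha,\gamma}^j\|\to0$.

By (2.3), we may take $\Delta_n=|\alpha_n-\alpha_{n-1}|+2G_n$, which is at most $4$. Conditions (a) and (d) give $\mathbb E\Delta_n\to0$, uniformly over any set on which they hold uniformly. Lemma 4.4 finishes the proof. ∎

**Remark 4.9.** The proof in [8] uses reversibility to obtain minorizations by the invariant measure (Lemmas 4.14 and 4.15 there), and then applies Theorem 2 of [11]. The estimate (4.2) replaces these steps. As a result, Theorem 4.8 also holds for nonreversible updates that preserve the full conditionals.

## 5. Proof of Proposition 3.2

Label the state $(i,j)$ by $z=i+j-2$. This identifies $\mathcal X$ with $\{0,1,2,\dots\}$, and $\pi$ with weights proportional to $w_z=(\lfloor z/2\rfloor+1)^{-2}$. Let $Z_n$ be the label of $X_n$. At state $z$, the favoured coordinate resamples within $\{z,z+1\}$. The other coordinate resamples within $\{z-1,z\}$, or stays put if $z=0$.

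Suppose first that $a_n$ is held at a constant $a>8$. Then $Z_n$ is an irreducible birth and death chain, whose up and down probabilities for $z\ge1$ are
$$p_z=\Big(\frac12+\frac4a\Big)\frac{w_{z+1}}{w_z+w_{z+1}},\qquad q_z=\Big(\frac12-\frac4a\Big)\frac{w_{z-1}}{w_{z-1}+w_z}.$$
Since $w_{z+1}/w_z\to1$, we have $q_z/p_z\to(a-8)/(a+8)<1$. The products $g_y=\prod_{u=1}^yq_u/p_u$ are therefore summable. The classical hitting formula for such chains [10, Example 1.3.4], which is unaffected by holding probabilities, states that
$$\mathbb P_z(Z\text{ ever visits }k)=\frac{\sum_{y\ge z}g_y}{\sum_{y\ge k}g_y},\qquad z\ge k.$$
This probability is less than $1$ for $z>k$. So the chain is transient, and $Z_n\to\infty$ almost surely from every initial law. The probability also tends to zero as $z\to\infty$. For each $k\ge1$ we can thus choose $L_k>k$ such that the chain with $a=8+k$, started at any $z\ge L_k$, ever visits $k$ with probability at most $2^{-k}$.

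We now define the sequence. Put $t_0=0$ and $a_0=9$. Given $t_{k-1}$ and the terms up to that time, use the value $a_n=8+k$ for $t_{k-1}<n\le t_k$. Here $t_k>t_{k-1}$ is a deterministic time, chosen so large that
$$\mathbb P(Z_{t_k}<L_{k+1})\le2^{-k}.$$
Such a time exists because $Z_n$ would tend to infinity if the value $8+k$ were kept forever. The resulting sequence is nondecreasing and unbounded.

Between times $t_k$ and $t_{k+1}$, the process moves as the chain with $a=8+(k+1)$. Its steps have size at most one, so
$$\mathbb P\Big(\min_{t_k\le n\le t_{k+1}}Z_n\le k+1\Big)\le2^{-k}+2^{-(k+1)}.$$
By the Borel–Cantelli lemma, $Z_n\to\infty$ almost surely. Since $X_{n,1}\ge Z_n/2$, also $X_{n,1}\to\infty$ almost surely. Every finite set then has probability tending to zero under the law of $X_n$, so the total variation distance from $\pi$ tends to $1$. ∎
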